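# The k/(2k+1) Barriers for Almost-Sure Last-Iterate Convergence of Independent SGD Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems with finite-variance noise, one run of stochastic gradient descent (SGD) with a deterministic schedule cannot guarantee an almost-sure last-iterate exponent above $1/3$. We ask what happens when the same schedule is run with $K$ independent seeds. The cost grows only by a constant factor, but the exponent changes. For the best of the $K$ last iterates, the optimal exponent is exactly $K/(2K+1)$, and a series test determines the attainable slowly varying corrections. If the output must be computed from the $K$ last iterates alone, the optimal exponent in dimension $d$ is exactly $k/(2k+1)$ with $k=\lceil K/(d+1)\rceil$, and a centerpoint attains it. Without function values, $d+2$ seeds are therefore necessary and sufficient to break the cube-root barrier. The lower bounds on these exponents cover every deterministic schedule and every measurable way of combining the iterates, and they use fixed i.i.d. additive noise.

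## 1 Introduction

An almost-sure last-iterate rate for SGD bounds the error at all late times on one event of probability one, so it remains valid however the stopping time is chosen. When the gradient noise has only a finite variance, this uniformity is expensive. Anonymous (2026) proved that on smooth convex problems a deterministic schedule can guarantee the rate $t^{-q}$ for every $q<1/3$ and for no $q>1/3$. Small steps stall on flat objectives, while larger steps let rare gradient shocks displace the iterate infinitely often.

That theorem concerns one trajectory. Training is often repeated with the same hyperparameters and a few random seeds, after which the runs are compared or merged. A fixed number of seeds is ordinarily expected to affect only constants and confidence levels. However, the shocks behind the cube-root barrier are short-lived, and independent runs receive them at different times. This suggests a question:

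> *How does the best almost-sure last-iterate exponent depend on the number of seeds?*

The question has two versions, according to what the user can observe:

1. If objective values are available, how fast does the currently best run converge?
2. If only the current iterates are available, how fast can a point computed from them converge?

We determine both exponents.

1. **Every additional seed improves the best run.** With $K$ seeds, the schedule $\alpha_t=(t+1)^{-(K+1)/(2K+1)}$ gives
$$\min_{i\le K}\big(f(x_t^i)-f^*\big)=o(t^{-q})\quad\text{almost surely, for every }q<\frac{K}{2K+1}.$$
No deterministic schedule guarantees an exponent above $K/(2K+1)$.
2. **Without objective values, each improvement costs $d+1$ seeds.** The optimal exponent is $k/(2k+1)$ with $k=\lceil K/(d+1)\rceil$. A centerpoint of the iterates attains it, and no other function of them does better.

| Number of seeds $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
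|---|---|---|---|---|---|---|---|
| Best run, any $d$ | 1/3 | 2/5 | 3/7 | 4/9 | 5/11 | 6/13 | 7/15 |
| Iterates only, $d=1$ | 1/3 | 1/3 | 2/5 | 2/5 | 3/7 | 3/7 | 4/9 |
| Iterates only, $d=2$ | 1/3 | 1/3 | 1/3 | 2/5 | 2/5 | 2/5 | 3/7 |

A heuristic calculation explains these numbers. Near time $t$, let the stepsize be $\alpha$ and the target error be $\epsilon$. On a quadratic, SGD forgets a shock within a *window* of about $1/\alpha$ steps. One run suffers a harmful shock in a given window with probability about $\alpha/\epsilon$. There are about $t\alpha$ windows, so $k$ runs avoid being harmed together when $t\alpha(\alpha/\epsilon)^k\ll1$. Flat objectives require $\epsilon\gtrsim1/(t\alpha)$. The two constraints meet at $\epsilon=t^{-k/(2k+1)}$.

Two difficulties separate this calculation from a proof. A general convex objective has no fixed recovery time, and time-dependent noise may endanger all runs at the same moments. Also, a merging rule might recognize displaced runs from the geometry of the iterates. The lower bound must therefore make SGD itself produce ambiguous configurations, infinitely often and on one fixed instance.

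**Related work and positioning.** Liu & Yuan (2024) obtained every almost-sure exponent below $1/3$ for one run. The matching barrier of Anonymous (2026) is our starting point, and we adopt that paper's model and its opposition between shocks and slow progress. Ou et al. (2026) prove the barrier for bounded predictable stepsizes. Peng et al. (2026) reach $2/5$ by clipping, and show that this is the optimal time-uniform exponent for rules that rescale the current gradient. By our results, the best of three unclipped runs already exceeds $2/5$, as does the median of five on the line. Averaging over time attains every exponent below $1/2$ (Sebbouh et al., 2021), but it uses past iterates.

Combining independent runs is a classical way to raise confidence at a fixed horizon (Nemirovski & Yudin, 1983; Minsker, 2015; Holland, 2020; Davis et al., 2021). The closest such work is that of Kamp et al. (2017), who use Radon points to amplify confidence for convex risks. The observation that a deep point inherits the accuracy of most candidates belongs to that literature. Our contribution is the sharp effect of a fixed number of runs on the pathwise rate.

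## 2 Problem Setup and Main Results

A *schedule* is a deterministic sequence $\alpha_t>0$. An *instance* consists of a convex $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and nonempty minimizer set $S$, together with a process
$$x_{t+1}=x_t-\alpha_tg_t,\qquad \mathbb E\|x_0\|^2<\infty,$$
adapted to a filtration $(\mathcal F_t)$. Write $F(x):=f(x)-\min f$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. The gradients satisfy the conditional ABC condition (Khaled & Richtárik, 2023): for some finite $A,B,C\ge0$,
$$\mathbb E_tg_t=\nabla f(x_t),\qquad \mathbb E_t\|g_t\|^2\le AF(x_t)+B\|\nabla f(x_t)\|^2+C.\tag{1}$$

The *runs* $(x_t^1),\dots,(x_t^K)$ are independent copies of this process. Put $X_t:=(x_t^1,\dots,x_t^K)$, and let $F_t^{[k]}$ be the $k$-th largest of the gaps $F(x_t^i)$. Thus $F_t^{[K]}$ is the gap of the best run.

A *rule* is a sequence of Borel maps $\Phi_t:(\mathbb R^d)^K\to\mathbb R^d$. The schedule and the rule are chosen before the instance. One example is the *centerpoint* $\operatorname{cp}(X)$. With $k=\lceil K/(d+1)\rceil$, it is the point of least norm in
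$$\bigcap_{|I|=K-k+1}\operatorname{conv}\{x^i:i\in I\}.\tag{2}$$
On the line, it is a median.

**Asymptotic notation.** Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$, and positive constants $c$, do not depend on time. The constant in an almost-sure $O(\cdot)$ bound may be random. A positive sequence is *regular* if $a_s\asymp a_t$ uniformly over $1\le t\le s\le2t$.

Let $\rho_{\rm best}(K)$ be the supremum of those $q$ for which some schedule gives $t^qF_t^{[K]}\to0$ almost surely on every instance. Let $\rho_{\rm agg}(K,d)$ be the supremum of those $q$ for which some schedule and rule give $t^qF(\Phi_t(X_t))\to0$ almost surely on every $d$-dimensional instance.

**Theorem 2.1** (Achievable rates with several seeds). *Let $1\le k\le K$. Let $(\alpha_t)$ and $(\epsilon_t)$ be regular, with $\epsilon_t\to0$ and*
$$\sum_t\alpha_t^2<\infty,\qquad\liminf_t\,t\alpha_t\epsilon_t>0,\qquad\sum_t\alpha_t\Big(\frac{\alpha_t}{\epsilon_t}\Big)^k<\infty.\tag{3}$$
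*Then every instance satisfies $F_t^{[k]}=o(\epsilon_t)$ almost surely. If $k\le\lceil K/(d+1)\rceil$, then also $F(\operatorname{cp}(X_t))=o(\epsilon_t)$ almost surely.*

For $\alpha_t\asymp t^{-p}$ with $p\in(1/2,1)$, the theorem gives the rate $o(t^{-q})$ whenever
$$0<q\le1-p,\qquad q<p-\frac{1-p}{k}.\tag{4}$$
The two restrictions meet at $p=(k+1)/(2k+1)$.

**Theorem 2.2** (Barriers for arbitrary schedules and rules). *Fix any schedule, an integer $k\ge1$, and $r>k/(2k+1)$.*

*(i) If $K\ge k$, there is a one-dimensional instance with a unique minimizer such that*
$$\limsup_t\,t^rF_t^{[k]}=\infty\quad\text{almost surely}.$$

*(ii) If $K\le(d+1)k$, then for every rule there is a $d$-dimensional instance such that*
$$\limsup_t\,t^rF(\Phi_t(X_t))=\infty\quad\text{almost surely}.$$

*In both parts, $L=1$, $x_0$ is deterministic, and $g_t=\nabla f(x_t)+\xi_t$, where the $\xi_t$ are i.i.d. and symmetric with $\mathbb E\|\xi_t\|^2\le1$.*

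The rule in (ii) may be discontinuous, may depend on time, and may leave the convex hull of the iterates.

**Corollary 2.3** (Sharp exponents). *For all $K,d\ge1$,*
$$\rho_{\rm best}(K)=\frac{K}{2K+1},\qquad\rho_{\rm agg}(K,d)=\frac{\lceil K/(d+1)\rceil}{2\lceil K/(d+1)\rceil+1}.$$
*For a fixed schedule $\alpha_t\asymp t^{-p}$ with $p\in(1/2,1)$, the corresponding suprema equal $\min\{1-p,\ p-(1-p)/k\}$, with $k=K$ and $k=\lceil K/(d+1)\rceil$ respectively.*

For the ordered gaps, we can also locate the boundary exactly.

**Proposition 2.4** (Exact slowly varying correction). *Let $1\le k\le K$, and let $\epsilon_t=t^{-k/(2k+1)}\ell(t)$ with $\ell>0$ slowly varying. Some schedule guarantees $F_t^{[k]}=O(\epsilon_t)$ almost surely on every instance if and only if*
$$\sum_t\frac1{t\,\ell(t)^{2k+1}}<\infty.\tag{5}$$
*In that case, taking $\alpha_t=1/(t\epsilon_t)$ for $t\ge1$ gives $F_t^{[k]}=o(\epsilon_t)$.*

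For example, the better of two runs can be guaranteed the rate $t^{-2/5}(\log t)^a$ precisely when $a>1/5$. Complete proofs appear in Appendices A–E.

## 3 Proof Overview

### 3.1 Upper bound: from bounded upward oscillation to rare coincidences

Consider times of order $T$, where the stepsize is of order $\alpha$. Applying Markov's inequality to the gap is too wasteful, because its mean may be as large as the target $1/(T\alpha)$. We first subtract the level $\Theta$ that noiseless gradient descent would reach from $x_T$, and study
$$m_t:=\mathbb E\big(F(x_t)-\Theta\big)_+.$$
A recursion for the distance to the sublevel set $\{F\le\Theta\}$ shows that $m_t$ is $O(\alpha)$ on average over time.

Coincidences among $k$ runs are governed by $m_t^k$, so this average is insufficient. We apply the same recursion to the sublevel set through an earlier iterate, adapting the comparison with past iterates of Shamir & Zhang (2013). This gives
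$$\frac1{u-s}\sum_{t=s+1}^u(m_t-m_s)\lesssim\alpha$$
on every subinterval. An inequality in the manner of John & Nirenberg (1961) then bounds the time average of $m_t^k$ by $O(\alpha^k)$, with no logarithmic loss. A maximal inequality extends the bound across each window. The probability that $k$ runs fail together somewhere in the block is $O(T\alpha(\alpha/\epsilon)^k)$.

### 3.2 Lower bound: simultaneous shocks and ambiguous configurations

Let $\sigma_t^2$ be the variance of SGD on $x^2/2$ under unit-variance additive noise:
$$\sigma_0^2=0,\qquad\sigma_{t+1}^2=(1-\alpha_t)^2\sigma_t^2+\alpha_t^2.\tag{6}$$
Fix $b\in(0,1)$. For Theorem 2.2 we take $b=k/(2k+1)$. Every schedule falls into one of three cases.

**Case A: ordinary fluctuations are too large.** Here $\limsup_tt^r\sigma_t^2=\infty$. Gaussian noise then hides the minimizer of a quadratic from every rule.

**Case B: there are many windows.** Case A fails, and $\sum_{T\le t<2T}\alpha_t\ge T^b$ for infinitely many $T$. Heavy-tailed noise then strikes $k$ runs in a common window infinitely often.

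To defeat a rule, we arrange $(d+1)k$ runs in $d+1$ clusters near the vertices of a small simplex. There are $d+1$ candidate minimizer sets, each containing all clusters but one, and no point is close to all of these sets. Under each candidate, the configuration needs only $k$ recent shocks, since the other runs can reach their clusters much earlier and stay there. Some candidate therefore defeats the rule with probability close to one. We repeat the construction inside that candidate, and the nested sets define one objective.

**Case C: there is too little movement.** In the remaining case, $\sum_{s<t}\alpha_s\lesssim t^b$. On a flat objective, all runs remain far from the minimizer, and a rule cannot tell on which side it lies.

## 4 Further Discussions

### 4.1 The choice of median

Runs may converge to different minimizers, so a harmful displacement can be tiny compared with the distances between them. As a result, two standard robust rules gain nothing from additional seeds.

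**Proposition 4.1** (Other medians). *Suppose that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, and let $r>1/3$. There is an instance in $\mathbb R^2$, with random initialization, such that for every odd $K$ the geometric median and the coordinatewise median both satisfy $\limsup_tt^rF(\Phi_t(X_t))=\infty$ almost surely.*

### 4.2 Scope of the model

All runs share one schedule, and rules see only the current iterates. These restrictions keep the question about last iterates. With different schedules, for example, a nearly frozen run could serve as a stored checkpoint. The necessity of (5) uses independent noise whose law varies in time. We do not determine the best slowly varying correction for i.i.d. oracles or for arbitrary rules.

## 5 Conclusion

The cube-root barrier is the first member of the sequence $1/3,2/5,3/7,\dots$, whose $k$-th term measures how often $k$ independent runs can be displaced together. A user who can compare objective values advances one term with each seed. A user who sees only the iterates advances one term with every $d+1$ seeds. We leave open the corresponding exponents for clipped runs and for noise with higher moments.

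## A Preliminary Results

For a single run, write $F_t:=F(x_t)$. Intervals of time consist of integers.

### A.1 Convexity

We use the following standard facts about smooth convex functions:
$$\|\nabla f(x)\|^2\le2LF(x),\qquad F(x)\le2F(y)+L\|x-y\|^2.\tag{S1}$$
For $\alpha\le1/L$, the map $x\mapsto x^+:=x-\alpha\nabla f(x)$ is $1$-Lipschitz and does not increase $F$. For $z\in S$, it satisfies
$$\|x^+-z\|^2\le\|x-z\|^2-2\alpha F(x^+),\qquad\|x^+-z\|^2\le\|x-z\|^2-\alpha F(x).\tag{S2}$$

The next lemma is a form of the centerpoint theorem (Rado, 1946).

**Lemma A.1** (Centerpoints). *The map $\operatorname{cp}$ is well defined and Borel, and $F(\operatorname{cp}(X_t))\le F_t^{[k]}$ for $k=\lceil K/(d+1)\rceil$.*

*Proof.* Since $(d+1)(k-1)<K$, any $d+1$ of the index sets in (2) share an index. Helly's theorem shows that the intersection is nonempty. Its point of least norm is the limit, as $n\to\infty$, of the unique minimizer of
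$$\|y\|^2+n\sum_I\operatorname{dist}\big(y,\operatorname{conv}\{x^i:i\in I\}\big)^2.$$
That minimizer is continuous in $X$, so $\operatorname{cp}$ is Borel. For the inequality, let $I$ index the $K-k+1$ smallest gaps and use convexity. □

### A.2 Three recursions for one run

**Lemma A.2** (Stability). *If $\sum_t\alpha_t^2<\infty$, then $V:=\sup_t\mathbb E\|g_t\|^2<\infty$. If also $\sum_t\alpha_t=\infty$, then $\operatorname{dist}(x_t,S)\to0$ almost surely.*

*Proof.* By (1) and (S1), $\mathbb E_t\|g_t\|^2\le A'F_t+C$ with $A'=A+2BL$, and $F_t\le L\|x_t-z\|^2$ for $z\in S$. By induction, all iterates and gradients are square-integrable. Once $A'\alpha_t\le1$, expanding the square gives
$$\mathbb E_t\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\alpha_tF_t+C\alpha_t^2.$$
Thus $\mathbb E\|x_t-z\|^2$ is bounded, and $V<\infty$.

Taking $z$ to be the projection of $x_t$ onto $S$ gives the same recursion for $\operatorname{dist}(x_t,S)^2$. Apply the almost-supermartingale theorem (Robbins & Siegmund, 1971) to both recursions. Almost surely, $(x_t)$ is bounded, $\operatorname{dist}(x_t,S)$ converges, and $\sum_t\alpha_tF_t<\infty$. If $\sum_t\alpha_t=\infty$, then $\liminf_tF_t=0$, so a subsequence converges to a point of $S$. The limiting distance is therefore zero. □

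In the next two lemmas, assume $V<\infty$.

**Lemma A.3** (Sublevel-set recursion). *If $\Theta\ge0$ is finite and $\mathcal F_s$-measurable, then*
$$2\sum_{t=s}^u\alpha_t\,\mathbb E(F_t-\Theta)_+\le\mathbb E\operatorname{dist}(x_s,\{F\le\Theta\})^2+V\sum_{t=s}^u\alpha_t^2.$$

*Proof.* For $t\ge s$, let $z_t$ be the projection of $x_t$ onto $\{F\le\Theta\}$. It is $\mathcal F_t$-measurable, and $\|x_t-z_t\|\le\operatorname{dist}(x_t,S)$ is square-integrable. We have
$$\langle\nabla f(x_t),x_t-z_t\rangle\ge(F_t-\Theta)_+.$$
Indeed, both sides vanish when $F_t\le\Theta$, and otherwise this follows from convexity. Hence
$$\mathbb E\|x_{t+1}-z_{t+1}\|^2\le\mathbb E\|x_{t+1}-z_t\|^2\le\mathbb E\|x_t-z_t\|^2-2\alpha_t\mathbb E(F_t-\Theta)_++V\alpha_t^2.$$
Sum over $t$. □

**Lemma A.4** (Comparison with noiseless descent). *Suppose $\alpha_t\le1/L$ for $t\ge s$. Define $y_s^s=x_s$ and $y_{t+1}^s=y_t^s-\alpha_t\nabla f(y_t^s)$. For $u>s$ and $a>0$, with $v=\sum_{s\le t<u}\alpha_t^2$,*
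$$F(y_u^s)\le\frac{\operatorname{dist}(x_s,S)^2}{2\sum_{s\le t<u}\alpha_t},\qquad\mathbb E\|x_u-y_u^s\|^2\le Vv,\qquad\mathbb P\Big(\max_{s\le t\le u}\|x_t-y_t^s\|^2>a\Big)\le\frac{Vv}a.$$

*Proof.* For the first bound, sum the first inequality in (S2) and use that $F(y_t^s)$ is nonincreasing. Put $\Delta_t=\|x_t-y_t^s\|^2$. The gradient step is $1$-Lipschitz and $g_t$ is unbiased, so
$$\mathbb E_t\Delta_{t+1}\le\Delta_t+\alpha_t^2\mathbb E_t\|g_t\|^2.$$
Thus $\mathbb E\Delta_\tau\le Vv$ for every stopping time $\tau\in[s,u]$. Take $\tau=u$ for the second bound. For the third, stop when $\Delta_t$ first exceeds $a$. □

### A.3 A one-sided oscillation inequality

**Lemma A.5.** *Suppose $\kappa\ge0$ and $\sum_{t=s+1}^u(m_t-m_s)\le\kappa(u-s)$ for all $0\le s<u\le n$. Then, for every integer $k\ge1$,*
$$\sum_{t=0}^n(m_t-m_0)_+^k\le k!\,\kappa^kn.$$

*Proof.* We may assume $m_0=0$. For $\lambda\ge0$, the set $\{t:m_t>\lambda\}$ splits into maximal intervals $[s+1,u]$, each with $m_s\le\lambda$. Applying the hypothesis to each interval gives
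$$\sum_t(m_t-\lambda)_+\le\kappa\,\#\{t:m_t>\lambda\}.$$
Taking $\lambda=0$ proves the case $k=1$. For $k\ge2$, multiply by $k(k-1)\lambda^{k-2}$ and integrate over $\lambda>0$. This gives $\sum_t(m_t)_+^k\le k\kappa\sum_t(m_t)_+^{k-1}$, and induction completes the proof. □

### A.4 Windows and flat objectives

Suppose $\alpha_t\le1/4$ on a block $[T,2T)$. Starting at $T$, divide the block into consecutive *windows*, closing each as soon as its steps sum to at least $1/4$. Discard the incomplete remainder. The steps in each window sum to at most $1/2$. Write $v_J:=\sum_{t\in J}\alpha_t^2$. If there are $N$ windows, then
$$\sum_{T\le t<2T}\alpha_t\le\frac N2+\frac14,\qquad v_W\ge\frac1{16|W|}\quad\text{for each window }W,\tag{S3}$$
where the second bound is Cauchy–Schwarz. For $f(x)=x^2/2$ with additive noise and a window $W=[s,u)$,
$$x_u=\chi x_s-\sum_{t\in W}\chi_t\alpha_t\xi_t,\qquad\text{with deterministic }\chi,\chi_t\in[1/2,1].\tag{S4}$$
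In particular, $v_W\le4\sigma_u^2$.

Put $\Lambda_t:=\sum_{s<t}\alpha_s$. The following construction uses intervals of constant slope, as in Ou et al. (2026).

**Lemma A.6** (Slow progress). *Suppose $\sup_t\alpha_t<\infty$, $\epsilon_t>0$, and $\liminf_t(1+\Lambda_t)\epsilon_t=0$. There is an even convex $\psi$ with $1$-Lipschitz derivative, vanishing only at its minimizer $0$, whose gradient descent iterates from $w_0=1$ satisfy $w_t\in[0,1]$ and $\limsup_t\psi(w_t)/\epsilon_t=\infty$.*

*Proof.* Let $M=2\max\{1,\sup_t\alpha_t\}$ and $a_n=8^{-n}$ for $n\ge1$. Choose increasing times $t_n$ with $(M+\Lambda_{t_n})\epsilon_{t_n}\le a_n^2/n$, and put $\mu_n=a_n/(M+\Lambda_{t_n})$.

Let $\psi(0)=0$. Let $\psi'$ be odd and continuous, equal to $\mu_n$ on $[a_n,4a_n]$, affine on each gap $[a_n/2,a_n]$, and constant on $[1/2,\infty)$. It is nondecreasing and $(2/M)$-Lipschitz. Each gradient step is therefore a nondecreasing map that sends $[0,1]$ into itself.

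Consequently, $(w_t)$ dominates the trajectory started at $4a_n$. At time $t_n$, that trajectory equals $4a_n-\mu_n\Lambda_{t_n}\ge3a_n$. Hence $\psi(w_{t_n})\ge2a_n\mu_n\ge2n\epsilon_{t_n}$. □

## B Proof of Theorem 2.1

By (3), $\alpha_t\to0$ and $t\alpha_t\to\infty$, so both parts of Lemma A.2 apply. Let $T$ be a large power of two. Put $\alpha=\alpha_T$, $\epsilon=\epsilon_T$, and $n=\lceil1/\alpha\rceil\le T$. On $[T,9T]$, regularity gives $\alpha_t\asymp\alpha$ and $\epsilon_t\asymp\epsilon$.

**Step 1: the mean excess.** For one run, let $\Theta_T:=F(y_{2T}^T)$, which is $\mathcal F_T$-measurable. By Lemmas A.2 and A.4 and (3),
$$\Theta_T\lesssim\frac{\operatorname{dist}(x_T,S)^2}{T\alpha}=o(\epsilon_T)\quad\text{almost surely}.\tag{S5}$$
Put $m_t=\mathbb E(F_t-\Theta_T)_+$. Since $y_{2T}^T\in\{F\le\Theta_T\}$, Lemmas A.3 and A.4 give $\sum_{t=2T}^{3T}\alpha_tm_t\lesssim T\alpha^2$. Thus $m_a\lesssim\alpha$ for some $a\in[2T,3T]$.

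Next, $m_t-m_s\le\mathbb E(F_t-F_s)_+$. Apply Lemma A.3 with $\Theta=F_s$, for which the initial distance is zero. We obtain
$$\sum_{t=s+1}^u(m_t-m_s)\lesssim\alpha(u-s)\qquad(a\le s<u\le8T).$$
Lemma A.5 on $[a,8T]$, together with $m_a\lesssim\alpha$, yields
$$\sum_{t=3T}^{8T}m_t^k\lesssim T\alpha^k.\tag{S6}$$

**Step 2: a grid of starting times.** Split $[3T,8T]$ into residue classes modulo $n$. By (S6), one class $\mathcal G$ satisfies
$$\sum_{s\in\mathcal G}(m_s+\alpha)^k\lesssim\frac{T\alpha^k}n\le T\alpha^{k+1}.\tag{S7}$$
The intervals $[s,s+n)$ with $s\in\mathcal G$ cover $[4T,8T]$.

Fix $\eta>0$. Call a run *bad at $s$* if
$$F_s-\Theta_T>\eta\epsilon\qquad\text{or}\qquad L\max_{s\le t<s+n}\|x_t-y_t^s\|^2>\eta\epsilon.$$
By Markov's inequality and Lemma A.4, this has probability $\lesssim(m_s+\alpha)/(\eta\epsilon)$. If the run is not bad at $s$, then (S1) and $F(y_t^s)\le F_s$ give
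$$F_t\le2\Theta_T+3\eta\epsilon\qquad(s\le t<s+n).\tag{S8}$$

**Step 3: coincidences.** By independence and (S7), the probability that some $k$ runs are all bad at some $s\in\mathcal G$ is at most a constant times
$$\binom Kk\frac{T\alpha^{k+1}}{(\eta\epsilon)^k}\lesssim\eta^{-k}\sum_{T\le t<2T}\alpha_t\Big(\frac{\alpha_t}{\epsilon_t}\Big)^k.$$
This is summable over powers of two. Borel–Cantelli, (S8), and (S5) for each run give $\limsup_tF_t^{[k]}/\epsilon_t\lesssim\eta$ almost surely, with a constant independent of $\eta$. Let $\eta\to0$ along a sequence. The claim for centerpoints follows from Lemma A.1. □

## C Proof of Proposition 2.4

If (5) holds, then $\alpha_t=1/(t\epsilon_t)$ is regular and square-summable, and $\alpha_t^{k+1}\epsilon_t^{-k}=1/(t\ell(t)^{2k+1})$. Theorem 2.1 applies.

Conversely, suppose a schedule guarantees $F_t^{[k]}=O(\epsilon_t)$. On $x^2/2$ with Rademacher noise, all runs satisfy $|x_{t+1}^i|\ge\alpha_t$ with conditional probability at least $2^{-K}$. Conditional Borel–Cantelli therefore forces $\alpha_t\to0$. Lemma A.6 then forces
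$$\liminf_t\,(1+\Lambda_t)\epsilon_t>0.\tag{S9}$$

Divide each block $[2^j,2^{j+1})$, for $j\ge j_0$ sufficiently large, into $N_j$ windows. Put $\bar\epsilon_j=\epsilon_{2^j}$, and write $\epsilon_W=\bar\epsilon_j$ for the windows of this block. We claim that
$$\sum_W(v_W/\epsilon_W)^k<\infty.\tag{S10}$$

Otherwise, there are numbers $M_W\to\infty$ for which $\sum_W\min\{1,v_W/(M_W\epsilon_W)\}^k=\infty$. Set $h_W^2=\max\{v_W,M_W\epsilon_W\}$, and use the following independent noise on $x^2/2$. For $t\in W$, let $\xi_t=\pm h_W/\alpha_t$ with probability $\alpha_t^2/(4h_W^2)$ each, and let $\xi_t=0$ otherwise. Outside the windows, let $\xi_t=0$. The variance is at most $1/2$.

Given the past, a run receives exactly one shock in $W=[s,u)$, directed away from zero, with probability at least $v_W/(8h_W^2)$. In that case $|x_u|\ge h_W/2$ by (S4). By conditional Borel–Cantelli, this happens to the first $k$ runs together in infinitely many windows. At the ends of these windows, $F_u^{[k]}\ge M_W\epsilon_W/8$. This contradicts the guarantee and proves (S10).

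By (S3) and Jensen's inequality, the windows of block $j$ satisfy $\sum_Wv_W^k\gtrsim N_j^{k+1}2^{-jk}$. Put
$$a_j=N_j\bar\epsilon_j,\qquad w_j=2^{-jk}\bar\epsilon_j^{-(2k+1)}=\ell(2^j)^{-(2k+1)}.$$
Then (S10) gives $\sum_ja_j^{k+1}w_j<\infty$.

Slow variation gives $\bar\epsilon_{j+1}/\bar\epsilon_j\to2^{-k/(2k+1)}<4/5$ and $w_{j+1}/w_j\to1$. Hence, for $j_0\le i\le j$,
$$\bar\epsilon_j\lesssim(4/5)^{j-i}\bar\epsilon_i,\qquad w_j\lesssim(9/8)^{j-i}w_i.$$
By (S3), (S9), and $j\bar\epsilon_j\to0$, we have $\bar\epsilon_j\sum_{i=j_0}^jN_i\gtrsim1$ for large $j$. Therefore $\sum_{i=j_0}^j(4/5)^{j-i}a_i\gtrsim1$, and Jensen's inequality gives
$$\sum_{i=j_0}^j(4/5)^{j-i}a_i^{k+1}\gtrsim1.$$
Multiply by $w_j$ and sum over large $j$:
$$\sum_jw_j\lesssim\sum_ia_i^{k+1}w_i\sum_{n\ge0}(9/10)^n<\infty.$$
This is equivalent to (5). □

## D Proof of Theorem 2.2

Fix $r>0$ and $b\in(0,1)$, and recall the cases of Section 3.2. We prove both conclusions of the theorem
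$$\text{in Case A always},\qquad\text{in Case B if }b>k(1-b-r),\qquad\text{in Case C if }b<r.\tag{S11}$$
When $r>k/(2k+1)$, the choice $b=k/(2k+1)$ satisfies both inequalities, so (S11) implies the theorem.

For (i), we may assume $K=k$, since adding runs cannot decrease $F_t^{[k]}$. For (ii), we may assume $K=(d+1)k$, by adding runs that the rule ignores. We repeatedly use that divergence to infinity in probability implies almost-sure divergence along a subsequence.

### D.1 Gaussian construction for Case A

Take $f(x)=\|x-\theta\|^2/2$, $x_0=\theta$, and $\xi_t\sim N(0,I/d)$. At time $t$, the iterates are independent with law $N(\theta,\sigma_t^2I/d)$. Restrict attention to a sequence of times on which $t^r\sigma_t^2\to\infty$. Along it, $t^r\min_iF(x_t^i)\to\infty$ in probability, which proves (i).

For (ii), draw $\theta\sim N(0,I/d)$. Given $X_t$, the vector $\theta$ is Gaussian with covariance $[d(1+K/\sigma_t^2)]^{-1}I$. Bounding its density gives, for every $M>0$,
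$$\mathbb P\big(\|\Phi_t(X_t)-\theta\|^2\le Mt^{-r}\big)\lesssim\big(Mt^{-r}(1+K/\sigma_t^2)\big)^{d/2}\to0.$$
Thus the conclusion holds almost surely under the joint law. By Fubini's theorem, it holds almost surely for some fixed $\theta$.

### D.2 Simultaneous shocks in Case B

Here $\sigma_t^2\lesssim t^{-r}$, and $\alpha_t\le\sigma_{t+1}\to0$. Since $b>k(1-b-r)$, we can choose $\gamma\in(0,r)$ and $\delta>0$ such that $b>k(1-b-\gamma)$ and
$$\beta:=K\delta/2+k(1+\delta/2)(1-b-\gamma)<b.\tag{S12}$$
The noise has the fixed Student density
$$\varphi(\xi)\propto(1+\|\xi\|^2/s_0^2)^{-(d+2+\delta)/2},$$
with $s_0$ chosen so that $\mathbb E\|\xi\|^2=1$. We take $x_0=0$.

Let $T\to\infty$ through the values for which $\sum_{T\le t<2T}\alpha_t\ge T^b$, and put $h=T^{-\gamma/2}$. By (S3), the block $[T,2T)$ has $N\ge T^b$ windows. Call a window *short* if $|W|\le2T/N$. At least $N/2$ windows are short. By (S3) and (S4),
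$$v_W\lesssim T^{-r}=o(h^2)\ \text{ for all }W,\qquad v_W\ge T^{b-1}/32\ \text{ for short }W.\tag{S13}$$

We split off a uniform part of the noise, a standard device (Nummelin, 1978). For $t$ in the block, $\alpha_t\le h$, and $\varphi\gtrsim(\alpha_t/h)^{d+2+\delta}$ on the ball $\mathbb B(0,14h/\alpha_t)$. Hence there is a constant $c_0\in(0,1/2]$ for which the noise can be generated as follows. Independently for each run and time, $t$ is *marked* with probability
$$\pi_t=c_0(\alpha_t/h)^{2+\delta}.$$
At a marked time, $\alpha_t\xi_t$ is uniform on $\mathbb B(0,14h)$. At an unmarked time, $\xi_t$ has the residual law, which is symmetric and has second moment at most $2$. We include past marks in the filtration.

For an interval $J$ in the block, put $\pi(J)=\sum_{t\in J}\pi_t$. The power-mean inequality and $\alpha_t\le h$ give
$$c_0T^{-\delta/2}(v_J/h^2)^{1+\delta/2}\le\pi(J)\le v_J/h^2.\tag{S14}$$

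*Proof of (i) in Case B.* Take $d=1$ and $f(x)=x^2/2$, and let $W=[s,u)$ be short. Since $\pi(W)=o(1)$, a run has its first mark of $W$ at time $t$ with probability at least $\pi_t/2$. Given this event and all the other noises, (S4) shows that $x_u$ is uniform on an interval of length at least $14h$. Therefore
$$\mathbb P(|x_u|\ge h\mid\mathcal F_s)\ge\pi(W)/3.$$
By (S12)–(S14), all $K=k$ runs satisfy $|x_u^i|\ge h$ with conditional probability $\gtrsim T^{-\beta}$. The probability that this occurs in no short window is at most $\exp(-cT^{b-\beta})\to0$. So $\max_{T\le t\le2T}t^rF_t^{[k]}\ge T^{r-\gamma}/2$ with probability tending to one. □

### D.3 One ambiguous block in Case B

We keep the noise and notation of Section D.2, now with $K=(d+1)k$. A *body* is a compact convex set with nonempty interior.

**Lemma D.1** (Defeating a rule on one block). *Let $\lambda\in(0,1)$. Let $f_0\ge0$ be convex with $(1-\lambda)$-Lipschitz gradient, and suppose it vanishes on a body $Q\subset\mathbb B(0,1)$. For every $n\ge1$, there are a body $Q'\subset Q$ and $T\ge n$ such that the runs on $f=f_0+\frac\lambda2\operatorname{dist}(\cdot,Q')^2$ satisfy*
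$$\mathbb P\Big(\max_{T\le t\le2T}t^r\,\tfrac\lambda2\operatorname{dist}(\Phi_t(X_t),Q')^2\ge n\Big)\ge1-2^{-n}.\tag{S15}$$

*Proof.* **Step 1: candidate minimizer sets.** Let $e_0,\dots,e_d$ be unit vectors with $\sum_je_j=0$ and $\langle e_i,e_j\rangle=-1/d$ for $i\ne j$. Fix an interior point $o$ of $Q$, and put $\omega=1/(8d)$. Define
$$Q_j=\{o+hy:\|y\|\le2,\ \langle y,e_j\rangle\le-4\omega\},\qquad U_j=\mathbb B(o+he_j,\omega h).$$
For large $T$, each $Q_j$ is a body contained in $Q$. Moreover,
$$\mathbb B(o+he_i,3\omega h)\subset Q_j\quad(i\ne j),\qquad\max_j\operatorname{dist}(x,Q_j)\ge4\omega h\quad(x\in\mathbb R^d).\tag{S16}$$
The second statement holds because $\max_j\langle x-o,e_j\rangle\ge0$.

Divide the runs into groups $0,\dots,d$ of size $k$. Let $\mathcal U$ be the set of configurations in which every run of group $j$ lies in $U_j$, for each $j$. By (S16), each window $W=[s,u)$ has a label $j(W)$ for which the set
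$$\mathcal A_W:=\{X\in\mathcal U:\operatorname{dist}(\Phi_u(X),Q_{j(W)})\ge4\omega h\}$$
has volume at least $\operatorname{vol}(\mathcal U)/(d+1)\gtrsim h^{dK}$.

**Step 2: choosing a candidate.** Discard the first $\lfloor N/4\rfloor$ windows, and put $\eta=\omega^2/8$. By (S13), the remaining windows can be grouped into consecutive *phases* $P_1,P_2,\dots$ with
$$\eta h^2\le v_{P_l}\le2\eta h^2,$$
followed by a remainder with $v<\eta h^2$. Each phase, and the remainder, contains $\lesssim T^{1-b-\gamma}=o(T^b)$ short windows. Thus $\gtrsim T^b$ short windows lie in phases with $l\ge2$.

By the pigeonhole principle, a family $\mathcal W$ of $\gtrsim T^b$ of these windows has a common label $j$ and a common parity of $l$. Set $Q'=Q_j$. The resulting $f$ has $1$-Lipschitz gradient and minimizer set $Q_j$.

**Step 3: confinement.** For one run, put $D_t=\operatorname{dist}(x_t,Q_j)$. When $\alpha_t\le1$, the second inequality in (S2) gives
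$$\mathbb ED_{t+1}^2\le(1-\lambda\alpha_t/2)\,\mathbb ED_t^2+\alpha_t^2.$$
At the finitely many other times, the same bound holds with the factor $(1+\alpha_t)^2$. Since $D_0\le1$, we get $\mathbb ED_T^2\lesssim T$.

Each window multiplies this expectation by at most $e^{-\lambda/8}$ and adds at most $v_W\lesssim T^{-r}$. At the start of every phase, therefore,
$$\mathbb ED_t^2\lesssim Te^{-\lambda\lfloor N/4\rfloor/8}+T^{-r}=o(h^2).$$
Let $H_l$ be the event that all runs are within distance $h$ of $Q_j$ at the start of $P_{l-1}$. Then $\max_l\mathbb P(H_l^c)\to0$.

**Step 4: density bounds.** Fix $W=[s,u)\subset P_l$. Condition on the past at the start $a$ of $P_{l-1}$, and assume that $H_l$ holds. For one run, let $\tau$ be its first marked time from $a$ onward. We claim that, for Borel sets $E$,
$$\mathbb P(\tau\in P_{l-1},\ x_u\in E)\gtrsim\pi(P_{l-1})\,h^{-d}\operatorname{vol}(E)\qquad(E\subset U_i,\ i\ne j),\tag{S17}$$
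$$\mathbb P(\tau\in W,\ x_u\in E)\gtrsim\pi(W)\,h^{-d}\operatorname{vol}(E)\qquad(E\subset U_j).\tag{S18}$$

Fix $t\in P_{l-1}$ for (S17), or $t\in W$ for (S18). By (S14), $\pi(P_{l-1}\cup P_l)\le4\eta\le1/2$, so $\mathbb P(\tau=t)\ge\pi_t/2$. Condition on $\tau=t$. The noises remain independent. Those in $[a,t)$ have their residual laws, and those after $t$ have density $\varphi$.

Put $w=x_t-\alpha_t\nabla f(x_t)$. Gradient steps do not increase the distance to $Q_j$, so
$$\mathbb E\operatorname{dist}(w,Q_j)^2\le h^2+8\eta h^2\le2h^2.$$
With probability at least $1/2$, this distance is at most $2h$, and hence $\|w-o\|\le4h$. Given such a $w$, the point $x_{t+1}$ is uniform on a ball of radius $14h$ that contains $\mathbb B(o,10h)$.

By Kolmogorov's inequality, with probability at least $1-4\eta/\omega^2=1/2$, all partial sums of $\alpha_{t+1}\xi_{t+1},\dots,\alpha_{u-1}\xi_{u-1}$ have norm at most $\omega h$. These noises are independent of $(w,x_{t+1})$. Fix values of them in this event. Then
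$$Z_m:=\sum_{m\le m'<u}\alpha_{m'}\xi_{m'}\quad\text{satisfies}\quad\|Z_m\|\le2\omega h\qquad(t<m\le u).$$

The map $\Psi:x_{t+1}\mapsto x_u$ is $1$-Lipschitz. It is also bijective, because each $\alpha_m\nabla f$ is a strict contraction. Thus $\operatorname{vol}(\Psi^{-1}E)\ge\operatorname{vol}(E)$. Both claims follow by summing over $t$, once we show that $\Psi^{-1}E\subset\mathbb B(o,10h)$.

The unique trajectory ending at $y\in E$ satisfies
$$z_m=y+Z_m+\sum_{m\le m'<u}\alpha_{m'}\nabla f(z_{m'})\qquad(t<m\le u).$$
For (S17), the points $y+Z_m$ lie in $Q_j$ by (S16), and $\nabla f$ vanishes there. So $z_m=y+Z_m$ is this trajectory, and $z_{t+1}\in Q_j$.

For (S18), put $R=\max_m\operatorname{dist}(z_m,Q_j)$. Then $\|\nabla f(z_m)\|\le R$, and the steps in $W$ sum to at most $1/2$. Therefore
$$R\le(3+\omega)h+2\omega h+R/2.$$
This gives $R\le8h$ and $\|z_{t+1}-o\|\le10h$, as required.

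**Step 5: accumulating failures.** For $W=[s,u)\in\mathcal W$ inside $P_l$, let $E_W$ be the event that

- every run of group $j$ has $\tau\in W$;
- every other run has $\tau\in P_{l-1}$;
- $X_u\in\mathcal A_W$.

Given the past at time $a$, the runs are independent, so the lower bounds (S17) and (S18) on their laws multiply. On $H_l$, using (S12)–(S14), the conditional probability of $E_W$ is
$$\gtrsim\pi(W)^k\,\pi(P_{l-1})^{K-k}\gtrsim T^{-\beta}.$$

Within one phase the events $E_W$ are disjoint, since they place the first mark of the same run in different windows. Let $n_l$ be their number and $E_l$ their union. Given the past at the start of $P_{l-1}$, the probability of $E_l$ is at least
$$p_l:=cT^{-\beta}n_l\mathbf 1_{H_l}.$$

For indices $l$ of the chosen parity, the intervals $P_{l-1}\cup P_l$ are disjoint. Successive conditioning and $(1-p)e^p\le1$ give
$$\mathbb E\prod_l\big(\mathbf 1_{E_l^c}\,e^{p_l}\big)\le1.$$
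By Markov's inequality, $\sum_ln_l\mathbf 1_{H_l}\ge|\mathcal W|/2$ outside an event of probability at most $2\max_l\mathbb P(H_l^c)$. Hence
$$\mathbb P(\text{no }E_l\text{ occurs})\le\exp\big(-cT^{-\beta}|\mathcal W|/2\big)+2\max_l\mathbb P(H_l^c)\to0.$$
On any $E_W$, the maximum in (S15) is at least $8\lambda\omega^2T^{r-\gamma}$. Taking $T$ large proves the lemma. □

### D.4 One fixed objective for Case B

Start with $f_0=0$, $Q^{(0)}=\mathbb B(0,1)$, and $\lambda_1=1/2$. At stage $n\ge1$, apply Lemma D.1 to $f_{n-1}$, $Q^{(n-1)}$, and $\lambda_n$. It gives a body $Q^{(n)}\subset Q^{(n-1)}$, a time $T_n\ge n$, and
$$f_n=f_{n-1}+\tfrac{\lambda_n}2\operatorname{dist}(\cdot,Q^{(n)})^2.$$

Then choose $\lambda_{n+1}\in(0,\lambda_n/2]$ so small that the following holds. Whenever a continuously differentiable $f$ satisfies
$$\|\nabla f(x)-\nabla f_n(x)\|\le2\lambda_{n+1}(1+\|x\|)\quad\text{for all }x,\tag{S19}$$
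the laws of $(X_t)_{1\le t\le2T_n}$ under $f$ and $f_n$ are within $2^{-n}$ in total variation.

Such a choice exists. The law under $f$ has density
$$\prod_{i\le K}\ \prod_{t<2T_n}\alpha_t^{-d}\,\varphi\Big(\frac{x_t^i-x_{t+1}^i}{\alpha_t}-\nabla f(x_t^i)\Big),$$
and $\varphi$ is continuous. A sequence of counterexamples with $\lambda_{n+1}\to0$ would have densities converging pointwise to the density under $f_n$, contradicting Scheffé's lemma.

Finally, define
$$f=\sum_{n\ge1}\tfrac{\lambda_n}2\operatorname{dist}(\cdot,Q^{(n)})^2.$$
Since $\sum_n\lambda_n\le1$, this function is convex with $1$-Lipschitz gradient. It vanishes on the nonempty set $\bigcap_nQ^{(n)}$ and satisfies (S19) for every $n$. Under $f$, the event (S15) of stage $n$ therefore has probability at least $1-2^{1-n}$.

By Borel–Cantelli, almost surely all but finitely many of these events occur. Since $F=f\ge\frac{\lambda_n}2\operatorname{dist}(\cdot,Q^{(n)})^2$ and $T_n\ge n$, conclusion (ii) follows in Case B.

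### D.5 Flat construction for Case C

Here $\alpha_t\to0$, and summing over dyadic blocks gives $\Lambda_t\lesssim t^b$. Since $b<r$, Lemma A.6 provides $\psi$, $(w_t)$, and times $t_n\to\infty$ with $t_n^r\psi(w_{t_n})\to\infty$. With zero noise, all runs equal $w_t$. This proves (i).

For (ii), let $e$ be the first coordinate vector. For $(\theta,\varsigma)\in[-1,2]\times\{\pm1\}$, take
$$f(x)=\psi(\langle x,e\rangle-\theta),\qquad x_0=(\theta+\varsigma)e,$$
again with zero noise. At time $t$, every run equals $(\theta+\varsigma w_t)e$.

Fix $t$. For $y\in[0,1]$, choose $\varsigma=1$ if $\langle\Phi_t(ye,\dots,ye),e\rangle\ge y$, and $\varsigma=-1$ otherwise. Put $\theta=y-\varsigma w_t$. On this instance, the rule receives $(ye,\dots,ye)$ at time $t$ and has gap at least $\psi(w_t)$.

On each of its two pieces, the map $y\mapsto(\theta,\varsigma)$ is a translation. The parameters on which the gap is at least $\psi(w_t)$ thus have Lebesgue measure at least $1$, in a space of total measure $6$. Some parameter therefore belongs to these sets for infinitely many $t_n$. This proves (ii), and completes the proof of (S11) and Theorem 2.2. □

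## E Proofs of Corollary 2.3 and Proposition 4.1

*Proof of Corollary 2.3.* Take $k=K$ for the best run and $k=\lceil K/(d+1)\rceil$ for rules. Theorem 2.1 gives every exponent in (4). Choosing $p=(k+1)/(2k+1)$ and applying Theorem 2.2 proves the first assertion.

Now fix $\alpha_t\asymp t^{-p}$, so that the block sums are of order $T^{1-p}$. If $r>1-p$, choose $b\in(1-p,\min\{r,1\})$. Case B cannot occur, and (S11) excludes the exponent $r$. If $r>p-(1-p)/k$, choose $b\in(0,1-p)$ so close to $1-p$ that $b>k(1-b-r)$. Case C cannot occur, and (S11) again excludes $r$. □

*Proof of Proposition 4.1.* Apply Theorem 2.2(i) with $K=k=1$, and translate the instance so that its minimizer is $0$. Its iterates $w_t$ converge to $0$ by Lemma A.2. Embed this instance along $e=(1,-1)/\sqrt2$, with the objective constant along $e'=(1,1)/\sqrt2$. Add $\zeta e'$ to the initialization, where $\zeta$ is independent and uniform on $[0,1]$. Then
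$$x_t^i=w_t^ie+\zeta^ie'\longrightarrow\zeta^ie',$$
and the limits are almost surely distinct.

Let $m$ index the median of $\zeta^1,\dots,\zeta^K$. Eventually both coordinates of the runs are ordered as the $\zeta^i$ are, so the coordinatewise median equals $x_t^m$. The unit vectors from $x_t^m$ to the other runs have a sum tending to zero. Once this sum has norm below $1$, the subgradient criterion shows that $x_t^m$ is also the unique minimizer of $\sum_i\|x-x_t^i\|$. Both medians thus eventually follow a single run, and almost surely every run violates the rate $t^{-r}$. □
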